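# Square-Root Regret with Polylogarithmic Dependence on the Number of Arms in Combinatorial Gaussian Process Bandits with Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Demirel and Tekin (2021) proved that ComGP-UCB has regret $\tilde O(m\sqrt{T/p^*})$ in combinatorial Gaussian process bandits with $m$ base arms and minimum triggering probability $p^*$. Later bounds replace $m$ by the maximum information gain. For a Matérn kernel of smoothness $\nu$ in dimension $d$, this raises the exponent of $T$ to $(\nu+d)/(2\nu+d)$. We show that, for every Matérn kernel, neither cost is necessary. If a super arm can trigger at most $K$ arms and realized rewards have bounded variance, the regret of ComGP-UCB has leading term $\tilde O(K^{1+d/(2\nu)}\sqrt{T/p^*})$, where $m$ enters only through logarithms. Under triggering probability modulated Lipschitz continuity, $p^*$ disappears from this term. A second algorithm needs no variance condition and attains $\tilde O(K^{4+d/\nu}\sqrt{T/p^*})$ for all monotone Lipschitz rewards. A lower bound $\Omega(K\sqrt{T/p^*})$ shows that the dependence on $T$ and $p^*$ is optimal up to logarithms.

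## 1 INTRODUCTION

In a combinatorial multi-armed bandit, a learner repeatedly chooses a set of base arms, called a super arm, and sees their outcomes (Chen et al., 2013). In cascading recommendation and influence maximization, the chosen arms also set off other arms at random. This gives the model with probabilistically triggered arms (Chen et al., 2016). Gap-free regret bounds for it grow polynomially in the number $m$ of base arms. They also depend on the smallest triggering probability $p^*$, unless the reward satisfies a triggering probability modulated (TPM) condition (Wang and Chen, 2017).

A Gaussian process (GP) prior should help when $m$ is large, since each observation is informative about many arms. Demirel and Tekin (2021) introduced this model and the ComGP-UCB algorithm. Their Theorem 1, however, is linear in $m$. Their Theorem 2 contains $\sqrt m$ and a pseudo-information gain that they do not bound. For linear models, Liu et al. (2023) replace $m$ by the feature dimension. For GPs without triggering, but with possibly changing action sets, Nika et al. (2025) and Sandberg et al. (2025) replace it by the maximum information gain $\gamma$ of Srinivas et al. (2010). For Matérn kernels, $\gamma$ grows polynomially in the horizon. To our knowledge, every known bound for these kernels therefore exceeds $\sqrt T$ by a power of $m$ or of $T$.

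In ordinary Bayesian optimization, where one point is played per round, $\tilde O(\sqrt T)$ is known in several cases. These include smooth priors in one dimension (Scarlett, 2018), Brownian motion (Wang et al., 2022), sufficiently smooth Matérn kernels (Iwazaki, 2025), and Matérn kernels with $\nu>2$ (Zheng, 2026). These analyses use the fact that near-optimal points occupy a small region. That fact has no direct combinatorial counterpart. A near-optimal super arm may contain arms that barely affect its reward, and such arms can lie anywhere.

**Table 1:** Leading terms of regret bounds for Matérn priors, without logarithms. A super arm can trigger at most $K$ arms.

| Algorithm | Publication | Setting | Regret bound |
|---|---|---|---|
| CUCB | Wang and Chen (2017) | TPM, no prior | $\sqrt{mKT}$ |
| ComGP-UCB | Demirel and Tekin (2021) | Lipschitz | $m\sqrt{T/p^*}$ |
| ComGP-UCB | Demirel and Tekin (2021) | TPM | $\sqrt{mT\gamma^{PTA}_{T,\mu}}$ |
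| GP-UCB variants | Nika et al. (2025), Sandberg et al. (2025) | no triggering | $\mathrm{poly}(K)\,T^{\frac{\nu+d}{2\nu+d}}$ |
| ComGP-UCB | Theorem 1 | Lipschitz† | $K^{1+\frac d{2\nu}}\sqrt{T/p^*}$ |
| ComGP-UCB | Theorem 2 | TPM† | $K^{1+\frac d{2\nu}}\sqrt T$ |
| ComGP-Search | Theorem 3 | Lipschitz | $K^{4+\frac d\nu}\sqrt{T/p^*}$ |
| any | Theorem 4 | lower bound | $K\sqrt{T/p^*}$ |

†With Assumption 5, which holds if realized rewards have bounded variance.

We obtain $\sqrt T$ regret with only polylogarithmic dependence on $m$ (Table 1). For example, take fixed $K$, $d=3$, $\nu=3/2$ and $m=T$. The best earlier rate is then $T^{3/4}$, even without triggering.

The main new step is Lemma 2. With high probability there are $\tilde O(K)$ anchor arms with the following property: all other means can be raised simultaneously, by an amount that grows with the distance to the anchors, without changing the optimal value. Precise estimates are thus needed only near the anchors. The proof is an encoding argument. It is in the spirit of the isolation lemma (Mulmuley et al., 1987; Ta-Shma, 2015), smoothed analysis (Beier and Vöcking, 2006; Moitra and O'Donnell, 2011), and Razborov's (1995) proof of the switching lemma. Lemma 1 applies the projection argument of Vakili et al. (2021) on small cubes, a localization also used by Janz et al. (2020). Lemma 3 is a standard high-probability form of the triggering probability equivalence of Liu et al. (2023).

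Section 2 gives the model and Section 3 the algorithms. Section 4 states and proves the theorems, and Section 5 concludes. The lemmas are proved in the supplementary material at the end.

## 2 PROBLEM FORMULATION

We use the model of Demirel and Tekin (2021) with a Matérn prior. Base arm $i\in[m]$ has an arbitrary known context $x_i\in\mathcal X=[0,1]^d$. In round $t\in[T]$, the learner plays $S(t)$ from a fixed family $\mathcal I$ of nonempty subsets of $[m]$.

### 2.1 Base Arm Outcomes

The mean vector is $\mu\sim\mathcal N(0,\Sigma)$, where $\Sigma_{ii'}=k(x_i,x_{i'})$ and $k$ is a Matérn kernel of any smoothness $\nu>0$. We use only that $k(x,x)=1$ and
$$k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\hat k(\omega)\,d\omega,\qquad \hat k(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}.$$
The outcome of arm $i$ in round $t$ is $Y_i(t)=\mu_i+\epsilon_{i,t}$, with independent $\mathcal N(0,\sigma^2)$ noise.

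Fix $\delta\in(0,1)$ and let $L=\log(3mT/\delta)$. Constants $c,C>0$ depend only on $d$, $k$ and $\sigma$, and may change between lines. The notation $\tilde O$ hides such constants and powers of $L$ whose exponents depend only on $d$ and $\nu$.

### 2.2 Triggering Process

Playing $S$ reveals a random set $S'$ with $S\subseteq S'\subseteq\tilde S$, where $\tilde S$ is the known set of arms that $S$ can trigger. Let $K=\max_S|\tilde S|$. Given $\mu$, arm $i\in\tilde S$ is triggered with probability $p_i^S>0$. Let $p^*$ be the least of these probabilities. It may depend on $\mu$, and the learner need not know it.

Within a round, arms are revealed one after another. The next arm, if any, is determined by $S$, the outcomes already revealed in that round, and independent randomness. This convention makes the usual GP update the true posterior.

### 2.3 Reward

The realized reward $R(t)$ is a function of $S'(t)$ and $Y(t)$. Assumptions 1–4 are those of Demirel and Tekin. Vector inequalities are coordinatewise.

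**Assumption 1.** Given $\mu$, the expected reward of $S$ is $r(S,\mu)$ for a known function $r$.

**Assumption 2** (Monotonicity). If $\theta\le\theta'$, then $r(S,\theta)\le r(S,\theta')$.

**Assumption 3** (Lipschitz continuity). $|r(S,\theta)-r(S,\theta')|\le B\sum_{i\in\tilde S}|\theta_i-\theta_i'|$.

**Assumption 4** (TPM Lipschitz continuity). $|r(S,\theta)-r(S,\theta')|\le B\sum_{i\in\tilde S}p_i^S(\theta)|\theta_i-\theta_i'|$, where $p_i^S(\theta)$ is the triggering probability under the mean vector $\theta$.

Assumption 4 implies Assumption 3. Under either, $r(S,\cdot)$ depends only on the coordinates in $\tilde S$. Let $V(\theta)=\max_{S\in\mathcal I}r(S,\theta)$, and let $OPT(\theta)$ return any maximizer. The regret is
$$Reg_\mu(T)=\sum_{t=1}^T\big(V(\mu)-r(S(t),\mu)\big).$$

Theorems 1 and 2 use one further condition. Put $q=\lceil 2+d/\nu\rceil$.

**Assumption 5.** Each $r(S,\cdot)$ is $C^q$, and for $l\in\{2,q\}$ and all $\theta,w$,
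$$\Big|\frac{d^l}{du^l}r(S,\theta+uw)\Big|\le H\|w_{\tilde S}\|_\infty^l .$$

Linear rewards have $H=0$. More generally, the Gaussian noise smooths the expected reward, so Assumption 5 holds whenever the realized reward has bounded variance (Lemma 4).

### 2.4 Observation Model

The learner sees $Y_i(t)$ for $i\in S'(t)$. Let $\hat\mu_t(i)$ and $\hat\sigma_t(i)\le1$ be the posterior mean and standard deviation of $\mu_i$ before round $t$. Define
$$\bar\mu_t=\hat\mu_t+\sqrt{\beta_t}\,\hat\sigma_t,\qquad \underline\mu_t=\hat\mu_t-\sqrt{\beta_t}\,\hat\sigma_t .$$
The coefficient $\beta_t$ may depend on the past. We require $2\log(mT/\delta)\le\beta_t\le\beta$ for a deterministic $\beta\in[1,CL]$. This covers the schedule of Demirel and Tekin.

## 3 ALGORITHMS

### 3.1 ComGP-UCB

ComGP-UCB plays $S(t)=OPT(\bar\mu_t)$. We analyze it without modification.

### 3.2 ComGP-Search

For $j\in\mathbb Z$, let $\varepsilon_j=a2^{-j\nu}$, where $a\ge1$ is the constant in Lemma 1. Let $J=O(L)$ be the least positive integer with $\varepsilon_J\le1/T$. For $1\le j\le J$, partition $\mathcal X$ into $2^{jd}$ cubes of side $2^{-j}$. We call these the *cells of level $j$*, and identify each with the arms it contains.

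Without Assumption 5, a reward can be flat above a threshold and fall sharply below it. We handle this by adding a logarithmic barrier, which favors super arms that have slack in each coordinate. For $j\le J$, let $\eta_j=5BK\sqrt\beta\,\varepsilon_j$ and
$$r_j(S,\theta)=\max_{y\in[0,4\sqrt\beta]^{\tilde S}}\Big\{r(S,\theta-y)+\eta_j\sum_{i\in\tilde S}\log_2\Big(1+\frac{y_i}{\varepsilon_j}\Big)\Big\}.$$
Each $r_j$ satisfies Assumptions 2 and 3. With $b=K\log_2(1+4\sqrt\beta/\varepsilon_J)$, we have
$$r\le r_j\le r+b\eta_j. \tag{1}$$
Define the tolerances $\Lambda_j=2(b+2)\eta_j$. Thus $\Lambda_j=\Lambda\varepsilon_j$ with $\Lambda=\tilde O(BK^2)$.

Consider a level-$j$ cell $Q$ and a list $P$ of its arms. Suppose each entry of $P$ were observed once, with noise variance $\varepsilon_j^2$. Let $A(Q,P)$ be the set of arms in $Q$ whose variance given only these observations exceeds $\varepsilon_j^2$. For $A\subseteq[m]$, let $\mathcal I_A=\{S\in\mathcal I:\tilde S\cap A\ne\emptyset\}$.

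Let $D=O(L)$ and $N=\tilde O(K^{1+d/\nu})$ be the integers fixed at the start of Section 4.6, and put $M=(N+1)KJ(D+1)$. Let $j_0$ be the least integer with $\rho:=2^{j_0\nu}\ge2M$.

**Algorithm 1: ComGP-Search.** The variables $\hat S,\Delta,v$ are global, and $\bar\mu,\underline\mu$ denote the current confidence bounds. Execution stops after $T$ plays.

*Main loop*

1. Set $\hat S=OPT(\underline\mu)$, $\ell=r(\hat S,\underline\mu)$ and $\Delta=2BK\sqrt\beta$.
2. Let $j^*$ be the least integer with $\Lambda_{j^*}\le\Delta/4$. If $j^*>J$, play $\hat S$ in all remaining rounds.
3. Set $v=\ell+\Delta/2$ and call Search$(\mathcal I,j^*)$. If it returns a super arm, make that super arm $\hat S$ and increase $\ell$ by $\Delta/4$.
4. Multiply $\Delta$ by $3/4$ and go to step 2.

*Search$(\mathcal J,j)$.* Set $X=\emptyset$ and repeat the following steps $N+1$ times. If no iteration returns, return NONE.

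1. Among the $S\in\mathcal J$ with $\tilde S\cap X=\emptyset$, choose one that maximizes $r_j(S,\bar\mu)$. If there is none, or if $r_j(S,\bar\mu)<v-\Lambda_j/2$, return NONE.
2. For each cell $Q$ of level $1,\dots,j$ that meets $\tilde S$, add Resolve$(Q)$ to $X$. This step is empty if $j\le0$.
3. If $r(S,\underline\mu)\ge v-\Lambda_j$, return $S$.

*Resolve$(Q)$, for $Q$ of level $j$.* Start with an empty list $P$ and repeat:

1. Set $A=A(Q,P)$ and call Search$(\mathcal I_A,j-j_0)$. If the result is NONE, return $A$.
2. Otherwise let $S$ be the result, and choose $i\in\tilde S\cap A$. A *probe* consists of $\lceil\Lambda_{j-j_0}/\Delta\rceil$ plays of $\hat S$ followed by one play of $S$. Make probes until $\lceil\sigma^2/\varepsilon_j^2\rceil$ of these plays of $S$ have triggered $i$. Append $i$ to $P$.

The recursive call finds a nearly optimal super arm with which to explore $Q$. The algorithm maximizes $r_j$ over subfamilies of $\mathcal I$. This can be done by enumeration, but we do not claim computational efficiency.

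## 4 REGRET ANALYSIS

### 4.1 Main Results

All probabilities include the draw of $\mu$. We begin with ComGP-UCB under Lipschitz continuity.

**Theorem 1.** *Under Assumptions 1, 2, 3 and 5, with probability at least $1-3\delta$, ComGP-UCB satisfies*
$$Reg_\mu(T)=\tilde O\Big(BK^{1+\frac d{2\nu}}\sqrt{\frac T{p^*}}+\frac{BK^{2+d/\nu}+H}{p^*}\Big).$$

The factor $m$ in Theorem 1 of Demirel and Tekin is replaced by $K^{1+d/(2\nu)}$, and their requirement $\mathbb E[1/p^*]<\infty$ is not needed. The algorithm is the same, so their bound remains available when $K$ is close to $m$. Under the TPM condition, $p^*$ leaves the leading term.

**Theorem 2.** *Under Assumptions 1, 2, 4 and 5, with probability at least $1-3\delta$, ComGP-UCB satisfies*
$$Reg_\mu(T)=\tilde O\Big(BK^{1+\frac d{2\nu}}\sqrt T+BK^{2+d/\nu}+B\Big(\frac H{Bp^*}\Big)^{q-1}\Big).$$

Assumption 5 can be removed at the cost of a higher power of $K$.

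**Theorem 3.** *Under Assumptions 1, 2 and 3, with probability at least $1-3\delta$, ComGP-Search satisfies*
$$Reg_\mu(T)=\tilde O\big(BK^{4+d/\nu}\sqrt{T/p^*}\big).$$

Finally, we give a lower bound for the same prior.

**Theorem 4.** *Let $K\ge\lfloor\nu\rfloor+3$, $p\in(0,1]$ and $pT\ge(2K)^{2\nu}$. There is an instance with $m\le2K$, triggering sets of size at most $K$, $p^*=p$, and linear rewards satisfying Assumptions 1–3, on which every learner has*
$$\mathbb E\,Reg_\mu(T)\ge cBK\sqrt{T/p}.$$
*For $p=1$, the instance also satisfies Assumption 4.*

Since $Reg_\mu(T)\le2BKT\|\mu\|_\infty$, taking $\delta=1/(3T)$ turns our upper bounds into bounds in expectation when $p^*$ is deterministic. The leading terms of Theorems 1 and 2 are therefore optimal up to $K^{d/(2\nu)}$ and logarithms.

### 4.2 Preliminaries for the Proofs

Let $\mathcal G$ be the event that $\underline\mu_t\le\mu\le\bar\mu_t$ for all $t\le T$. Gaussian tails and a union bound give $\mathbb P(\mathcal G)\ge1-\delta$. On $\mathcal G$, the error $e_t=\bar\mu_t-\mu$ satisfies
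$$0\le e_t\le2\sqrt\beta\,\hat\sigma_t. \tag{2}$$
For $W\in\mathbb R^m_{\ge0}$, call a level-$j$ cell *critical for $W$* if it contains an arm $i$ with $W_i<4\sqrt\beta\,\varepsilon_{j-1}$.

We need two facts about the kernel. Let $k_0=\lfloor\nu\rfloor+1$ and $0<h\le1$. Since $\hat k(\omega)\le C|\omega|^{-2\nu-d}$ and $k_0>\nu$,
$$\int\min\{1,h|\omega|\}^{2k_0}\,\hat k(\omega)\,d\omega\le Ch^{2\nu}. \tag{3}$$

Let $\mathbb H$ be the range of $\Sigma$, with inner product $\langle\theta,\theta'\rangle_\Sigma=\theta^\top\Sigma^+\theta'$. On $\mathbb H$, the density of $\mu$ is proportional to $\exp(-\|\theta\|_\Sigma^2/2)$. For $g\in C_c^\infty(\mathbb R^d)$, let $\|g\|_*$ be the $L^2$ Sobolev norm of integer order $\lceil\nu+d/2\rceil$. Then
$$(g(x_i/h))_{i\in[m]}\in\mathbb H,\qquad\big\|(g(x_i/h))_{i\in[m]}\big\|_\Sigma\le Ch^{-\nu}\|g\|_*. \tag{4}$$
Indeed, Fourier inversion and Cauchy–Schwarz give, for all $\alpha\in\mathbb R^m$,
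$$\Big|\sum_i\alpha_ig(x_i)\Big|^2\le C\,\alpha^\top\Sigma\alpha\int|\hat g(\omega)|^2(1+|\omega|^2)^{\nu+d/2}d\omega .$$
Replacing $g$ by $g(\cdot/h)$ multiplies the integral by at most $h^{-2\nu}$.

### 4.3 Supplemental Lemmas

**Lemma 1** (One cell). *There are constants $a\ge1$ and $C_1$ for which the following holds. Let $A_1,A_2,\dots$ be subsets of one level-$j$ cell, each of size at most $\kappa$. Observe these sets in turn, each arm of a set once, with noise variance $\lambda$. Suppose that for each $l$, every arm of $A_l$ has variance above $\varepsilon_j^2$ given the observations of $A_1,\dots,A_{l-1}$. Then*
$$\sum_l|A_l|\le C_1L(\kappa+\lambda/\varepsilon_j^2).$$

**Lemma 2** (Anchors). *Fix a nonempty $\mathcal J\subseteq\mathcal I$, a function $\tilde r$ satisfying Assumptions 2 and 3, and an integer $n\ge1$. There is a measurable $W=W(\mu)\ge0$ such that, with probability at least $1-2e^{-n/2}$,*
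$$\max_{S\in\mathcal J}\tilde r(S,\mu+W)=\max_{S\in\mathcal J}\tilde r(S,\mu),$$
*and at most $N_n=\lceil CKnL(KnL^2)^{d/\nu}\rceil$ cells, over all levels, are critical for $W$.*

**Lemma 3** (Triggering). *Let $A_t\subseteq\tilde S(t)$ be determined by $\mu$ and the history before round $t$, with $|A_t|\le\kappa$. With probability at least $1-\delta'$,*
$$\sum_{t\le T}\sum_{i\in A_t}p_i^{S(t)}\le2\sum_{t\le T}|A_t\cap S'(t)|+2\kappa\log(1/\delta').$$

**Lemma 4** (Bounded variance). *Under Assumptions 1 and 3, suppose the realized reward has variance at most $\sigma_R^2$ for every super arm and every mean vector. Then Assumption 5 holds with $H=C\sigma_RK^{q/2}$.*

### 4.4 Proof of Theorem 1

Apply Lemma 2 to $(\mathcal I,r)$ with $n=\lceil2\log(2/\delta)\rceil$, so that $N_n=\tilde O(K^{1+d/\nu})$. Work on its event and on $\mathcal G$. Define
$$z_t(i)=(2e_t(i)-W_i)_+\,\mathbb I\{i\in\tilde S(t)\},\qquad E_t=\max_{i\in\tilde S(t)}e_t(i).$$

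**One round.** Let $\phi(u)=r(S(t),\mu+ue_t)$. This function is nondecreasing, and $\phi(1)=V(\bar\mu_t)\ge V(\mu)$.

Interpolate $\phi-\phi(1)$ by a polynomial of degree at most $q-1$ at $q$ equally spaced points of $[1,2]$. The interpolated values lie in $[0,\phi(2)-\phi(1)]$. Hence the polynomial has absolute value at most $C(\phi(2)-\phi(1))$ at $0$. By Assumption 5, the interpolation error at $0$ is at most $CHE_t^q$. Thus
$$V(\mu)-\phi(0)\le\phi(1)-\phi(0)\le C\big(\phi(2)-\phi(1)+HE_t^q\big). \tag{5}$$
On $\tilde S(t)$ we have $2e_t-z_t\le W$. Lemma 2 then gives
$$r(S(t),\mu+2e_t-z_t)\le V(\mu+W)=V(\mu)\le\phi(1).$$
Consequently,
$$\phi(2)-\phi(1)\le r(S(t),\mu+2e_t)-r(S(t),\mu+2e_t-z_t)\le B\|z_t\|_1. \tag{6}$$

**Bounding $\sum_t\|z_t\|_1$.** Let $A_{t,j}$ be the set of $i\in\tilde S(t)$ that lie in a critical level-$j$ cell and have $\varepsilon_j<\hat\sigma_t(i)\le\varepsilon_{j-1}$. An arm with $\hat\sigma_t(i)$ in this range whose level-$j$ cell is not critical has $z_t(i)=0$, by (2). Hence
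$$z_t(i)\le4\sqrt\beta\Big(\frac1T+\sum_{j=1}^J\varepsilon_{j-1}\mathbb I\{i\in A_{t,j}\}\Big). \tag{7}$$
Dropping observations can only increase variances. So for each critical level-$j$ cell $Q$, Lemma 1 applies to the sets $A_{t,j}\cap S'(t)\cap Q$, with $\kappa=K$ and $\lambda=\sigma^2$. Lemma 3 with $\delta'=\delta/(2J)$ then gives
$$\sum_t\sum_{i\in A_{t,j}}p_i^{S(t)}\le CN_nL(K+\varepsilon_j^{-2}). \tag{8}$$
Thus $\sum_t|A_{t,j}|\le\min\{KT,\ CN_nL(K+\varepsilon_j^{-2})/p^*\}$. Substitute this into (7). Using $\min\{x,y+y'\}\le y+\sqrt{xy'}$ and $\varepsilon_{j-1}=2^\nu\varepsilon_j\le a$, we obtain
$$\sum_t\|z_t\|_1=\tilde O\Big(\sqrt{KN_nT/p^*}+KN_n/p^*\Big). \tag{9}$$

**Bounding $\sum_tE_t^q$.** Let $i_t$ maximize $\hat\sigma_t$ over $\tilde S(t)$. For each $j$, consider the set that equals $\{i_t\}$ if $\varepsilon_j<\hat\sigma_t(i_t)\le\varepsilon_{j-1}$ and is empty otherwise. Apply Lemmas 1 and 3 as before, now with $\kappa=1$ and all $2^{jd}$ cells. The set is nonempty in at most $CL\varepsilon_j^{-2-d/\nu}/p^*$ rounds. Since $q\ge2+d/\nu$, (2) yields
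$$\sum_tE_t^q\le(2\sqrt\beta)^q\Big(1+\frac{CL}{p^*}\sum_{j=1}^J\varepsilon_j^{q-2-d/\nu}\Big)=\tilde O(1/p^*). \tag{10}$$
The $2J$ applications of Lemma 3 fail with total probability at most $\delta$. Summing (5) and using (6), (9) and (10) proves the theorem. ∎

### 4.5 Proof of Theorem 2

We keep the events of Section 4.4 and sharpen (6). Its middle term equals $\nabla r(S(t),\theta)\cdot z_t$ for some $\theta$ with $\|(\theta-\mu)_{\tilde S(t)}\|_\infty\le2E_t$. Assumption 4 gives $\partial_ir(S,\mu)\le Bp_i^S$. By polarization, Assumption 5 gives $|w^\top\nabla^2r(S,\cdot)\,w'|\le2H\|w_{\tilde S}\|_\infty\|w'_{\tilde S}\|_\infty$. Therefore
$$\phi(2)-\phi(1)\le B\sum_{i\in\tilde S(t)}p_i^{S(t)}z_t(i)+4HE_t\|z_t\|_\infty .$$
If $4HE_t\le Bp^*$, the second term is at most the first. Otherwise it is at most
$$8HE_t^2\le8HE_t^q\big(4H/(Bp^*)\big)^{q-2}.$$
The left side of (8) is also at most $KT$. The calculation that gave (9) therefore gives
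$$\sum_t\sum_{i\in\tilde S(t)}p_i^{S(t)}z_t(i)=\tilde O\big(\sqrt{KN_nT}+KN_n\big).$$
Put $x=H/(Bp^*)$. By (10), the remaining terms in the sum of (5) total $\tilde O(B(x+x^{q-1}))$. Since $x\le1+x^{q-1}$, the theorem follows. ∎

### 4.6 Proof of Theorem 3

**Parameters and events.** By Lemma 1 with $\kappa=1$ and $\lambda=\varepsilon_j^2$, a list $P$ in Resolve has length at most $D=\lceil2C_1L\rceil$. Search is therefore called only on $\mathcal I$ and on families $\mathcal I_{A(Q,P)}$ with $|P|\le D$. With the rewards $r_1,\dots,r_J$, these form a deterministic collection of at most
$$F=J\big(1+J2^{Jd}(m+1)^D\big)$$
pairs. Set $n=\lceil2\log(2F/\delta)\rceil=O(L^2)$ and $N=N_n$. With probability at least $1-\delta$, Lemma 2 holds for every pair whose family is nonempty.

At most $T$ waits for a single triggering begin within the horizon. Given $\mu$ and the past, a wait needs more than $\lceil L/p^*\rceil$ probes with probability at most $e^{-L}\le\delta/T$. We work on the event that no wait is that long, that Lemma 2 holds for all the pairs, and that $\mathcal G$ holds. Its probability is at least $1-3\delta$.

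**Correctness of Search.** We claim the following for each call Search$(\mathcal J,j)$ that finishes before the horizon.

- (a) A returned super arm satisfies $r(S,\mu)\ge v-\Lambda_j$.
- (b) If the result is NONE, then $r(S,\mu)<v-\Lambda_j/2$ for all $S\in\mathcal J$.

Part (a) follows from $\underline\mu\le\mu$. We prove (b) by induction on $j$; calls with $j\le0$ make no recursive calls. A cell of level $j'\le j$ adds arms to $X$ only after a call at level $j'-j_0$ returns NONE, and $\Lambda_{j'-j_0}/2\ge\Lambda_j$. The induction hypothesis thus gives
$$\tilde S\cap X\ne\emptyset\quad\Longrightarrow\quad r(S,\mu)<v-\Lambda_j. \tag{11}$$
If NONE is returned in step 1, then (b) follows from (11) and $r(S,\mu)\le r_j(S,\bar\mu)$. It remains to show that one of the $N+1$ iterations returns.

Let $W$ be the vector from Lemma 2 for $(\mathcal J,r_j)$, or $W=0$ if $j\le0$. Let $S^\circ$ maximize $r_j(\cdot,\mu)$ over $\mathcal J$, with value $V^\circ$. At most $N$ iterations can resolve, in step 2, a critical cell that no earlier iteration resolved. Consider any other iteration that passes step 1. Let $S$ be its choice, and let $e=\bar\mu-\mu$ and $\hat\sigma$ be taken at the time of that choice. We first show that
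$$2e_i\le W_i+4\sqrt\beta\,\varepsilon_j\qquad(i\in\tilde S). \tag{12}$$
This follows from (2) if $\hat\sigma(i)\le\varepsilon_j$. Otherwise $\varepsilon_{j'}<\hat\sigma(i)\le\varepsilon_{j'-1}$ for some $1\le j'\le j$. Once a level-$j'$ cell has been resolved, each of its arms is in $X$ or has standard deviation at most $\varepsilon_{j'}$. So the level-$j'$ cell of $i$ is being resolved for the first time by this call. It is therefore not critical, and $W_i\ge4\sqrt\beta\,\varepsilon_{j'-1}\ge2e_i$. This proves (12).

By step 1, (12) and the choice of $W$,
$$v-\Lambda_j/2\le r_j(S,\mu+e)\le r_j(S,\mu+2e)\le V^\circ+4BK\sqrt\beta\,\varepsilon_j<V^\circ+\eta_j. \tag{13}$$
Together with (1), this gives $r(S^\circ,\mu)\ge v-\Lambda_j/2-(b+1)\eta_j\ge v-\Lambda_j$. By (11), $S^\circ$ was eligible in step 1, so $r_j(S,\mu+e)\ge r_j(S^\circ,\bar\mu)\ge V^\circ$. Hence
$$r_j(S,\mu+2e)-r_j(S,\mu+e)<\eta_j. \tag{14}$$

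Let $y$ attain the maximum that defines $r_j(S,\mu+e)$. Suppose $e_i\ge y_i+\varepsilon_j$ for some $i\in\tilde S$. Then $y_i+e_i\le2e_i\le4\sqrt\beta$, so at $\mu+2e$ we may replace $y_i$ by $y_i+e_i$. Compared with the maximum at $\mu+e$, the reward term is no smaller and the barrier term is larger by at least $\eta_j$. This contradicts (14).

Thus $e_i-y_i<\varepsilon_j$ on $\tilde S$, and $r_j(S,\mu+e)\le r(S,\mu)+BK\varepsilon_j+b\eta_j$. By (13),
$$r(S,\mu)\ge v-\Lambda_j/2-(b+1)\eta_j=v-\Lambda_j+\eta_j .$$
By (11), $\tilde S$ is still disjoint from $X$ after step 2. All its arms then have standard deviation at most $\varepsilon_j$. So $r(S,\underline\mu)\ge r(S,\mu)-2BK\sqrt\beta\,\varepsilon_j\ge v-\Lambda_j$, and step 3 returns $S$. This proves (b).

**Regret per round.** Call one pass through steps 3–4 of the main loop a *phase*. The inequalities
$$\ell\le r(\hat S,\mu)\le V(\mu)\le\ell+\Delta$$
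hold initially, and (a) and (b) preserve them. So $\hat S$ has gap at most $\Delta$. A super arm probed at level $j$ has gap at most $\Delta/2+\Lambda_{j-j_0}$, and it is played only after $\lceil\Lambda_{j-j_0}/\Delta\rceil$ plays of $\hat S$. The first $t$ rounds of a phase therefore have regret at most $2\Delta t$.

**Length of a phase.** For $j\le j^*$ we have $\Lambda_{j-j_0}\ge\Lambda_{j^*-1}>\Delta/4$. A probe at level $j$ thus takes at most $9\rho\Lambda\varepsilon_j/\Delta$ rounds. Step 2 of Resolve is reached only when $\varepsilon_j<1$, so it takes at most $U/\varepsilon_j$ rounds, where
$$U=\frac{CL\rho\Lambda}{p^*\Delta}.$$
Let $T_j$ be the largest number of rounds used in this phase by a call of Search at level at most $j$, including a call cut off by the horizon. Then $T_j=0$ for $j\le0$. Counting iterations and cells gives
$$T_j\le M\big(U/\varepsilon_j+T_{j-j_0}\big)\qquad(1\le j\le j^*).$$
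Since $\varepsilon_{j-j_0}=\rho\varepsilon_j$ and $\rho\ge2M$, induction gives $T_j\le2MU/\varepsilon_j$.

We also have $\rho\le CM$ and $\varepsilon_{j^*}\ge c\Delta/\Lambda$. The regret of the phase is therefore at most
$$2\Delta\min\Big\{T,\ \frac{CLM^2\Lambda^2}{p^*\Delta^2}\Big\}\le CM\Lambda\sqrt{LT/p^*}.$$
There are $O(L)$ phases. Once $j^*>J$, we have $\Delta<4\Lambda/T$, so the remaining regret is at most $4\Lambda$. Finally, $M\Lambda=\tilde O(BK^{4+d/\nu})$. ∎

### 4.7 Proof of Theorem 4

Take $K'=\lfloor K/(k_0+2)\rfloor\ge cK$ groups. Group $g$ has signal arms $(g,0),\dots,(g,k_0)$ and two label arms, "even" and "odd". There are at most $2K$ arms in all. Place them consecutively along the first coordinate axis, at spacing $h=(pT)^{-1/(2\nu)}\le1/(2K)$.

A super arm consists of one label from each group. It triggers every signal arm independently with probability $p$. Its expected reward is
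$$B2^{-k_0}\sum_g\ \sum_{l\text{ of the parity chosen in }g}\binom{k_0}{l}\mu_{g,l}.$$
The realized reward is the same expression with $\mu_{g,l}$ replaced by $Y_{g,l}\,\mathbb I\{(g,l)\in S'\}/p$, so it carries no extra information. The stated assumptions hold.

Let $\zeta_g=\sum_l(-1)^l\binom{k_0}l\mu_{g,l}$. Depending on the label chosen, group $g$ contributes $B2^{-k_0}(\zeta_g)_+$ or $B2^{-k_0}(-\zeta_g)_+$ to the regret of a round. By (3),
$$\mathbb E\zeta_g^2=\int|1-e^{\mathrm ih\omega_1}|^{2k_0}\hat k(\omega)\,d\omega\le Ch^{2\nu}.$$

Let $i=(g,0)$. Condition on all other means, the noise of all other arms, the triggering coins, the learner's randomness, and the $n_i\sim\mathrm{Bin}(T,p)$ revealed outcomes of arm $i$. This determines every action.

Applying (4) to a bump around any one arm shows that $\Sigma$ is invertible and that $(\Sigma^{-1})_{ii}\le Ch^{-2\nu}$. Conditionally, $\zeta_g$ is therefore Gaussian, with some mean $\bar\zeta$ and variance at least $(Ch^{-2\nu}+n_i/\sigma^2)^{-1}$. By Markov's inequality, with probability at least $1/2$ we have both $n_i\le4pT=4h^{-2\nu}$ and $|\bar\zeta|\le Ch^\nu$. On this event, both $(\zeta_g)_+$ and $(-\zeta_g)_+$ have conditional mean at least $ch^\nu$. Summing over groups and rounds gives
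$$\mathbb E\,Reg_\mu(T)\ge cBKTh^\nu=cBK\sqrt{T/p}.\qquad∎$$

## 5 CONCLUSION

Under any Matérn prior, monotone Lipschitz rewards admit regret $\tilde O(\mathrm{poly}(K)\sqrt{T/p^*})$, with only polylogarithmic dependence on the number of base arms. When realized rewards have bounded variance, ComGP-UCB itself attains this rate. Our results assume a fixed family of super arms and exact maximization, and we have not optimized the powers of $L$. Two questions remain open: the optimal power of $K$, and whether Theorem 3 can be achieved using only the oracle $OPT$.

## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 1

Write $h=2^{-j}$ and $\varepsilon=\varepsilon_j$, and fix a point $x_0$ of the cube. Consider complex functions in $L^2(\hat k\,d\omega)$, with the real part of the usual inner product. The features $\Phi_x(\omega)=e^{\mathrm i\omega\cdot(x-x_0)}$ represent $k$ in this space.

Let $\mathcal P$ be the real span of the functions $(\mathrm i\omega)^\alpha\,\mathbb I\{|\omega|\le1/h\}$, over multi-indices with $|\alpha|<k_0$. Its dimension $d_0$ is a constant. By Taylor's formula and (3), for $x$ in the cube, the squared distance from $\Phi_x$ to $\mathcal P$ is at most $Ch^{2\nu}$. Choose $a\ge1$ so that this is at most $\varepsilon^2/4$.

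If $\varepsilon\ge1$, all the sets are empty, so assume $\varepsilon<1$. Raising the noise variance to $\lambda'=\lambda+\kappa\varepsilon^2$ preserves the hypothesis. Let $G$ be the Gram matrix of the $s$ observations in any finite initial segment of the sequence. Orthogonal projection onto $\mathcal P$ gives $G=G_1+G_2$ with both terms positive semidefinite, $\operatorname{rank}G_1\le d_0$, $\operatorname{tr}G_1\le s$ and $\operatorname{tr}G_2\le s\varepsilon^2/4$. With $y=s\varepsilon^2/\lambda'$,
$$\log\det(I+G/\lambda')\le\log\det(I+G_1/\lambda')+\operatorname{tr}G_2/\lambda'\le d_0\log(1+y/\varepsilon^2)+y/4 .$$

Let $\Sigma_l$ be the covariance of the arms in $A_l$ given the earlier observations. We use the chain rule, the bound $\det(I+\Sigma_l/\lambda')\ge1+\operatorname{tr}\Sigma_l/\lambda'$, and $|A_l|\varepsilon^2\le\lambda'$:
$$\log\det(I+G/\lambda')=\sum_l\log\det(I+\Sigma_l/\lambda')\ge\sum_l\log\big(1+|A_l|\varepsilon^2/\lambda'\big)\ge y/2 .$$
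Hence $y\le4d_0\log(1+y)+8d_0\log(1/\varepsilon)$. Since $\varepsilon\ge c/T$, this gives $y\le C_1L$, which is the claim. ∎

### B Proof of Lemma 2

**Step 1: directions that vanish on a given set.** For each $Z\subseteq[m]$ we construct $\psi_Z\in\mathbb H$ with three properties:

1. $\psi_Z\ge0$, and $\psi_Z=0$ on $Z$.
2. If $0\le j\le J$ and $\|x_i-x_z\|_\infty\ge2^{1-j}$ for all $z\in Z$, then $\psi_Z(i)\ge2^{-j\nu}$.
3. $\|\psi_Z\|_\Sigma\le CL\sqrt{|Z|+1}$.

Fix a smooth $\varphi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Fix $\chi\in C_c^\infty$ equal to one on $\mathcal X$. Let $g_j$ be the sum of those integer translates of $\varphi$ that are nonzero at $2^jx_z$ for some $z\in Z$. There are at most $2^d|Z|$ of them and their overlap is bounded, so $\|g_j\|_*\le C\sqrt{|Z|}$. Set
$$\psi_Z(i)=\sum_{j=0}^J2^{-j\nu}\big(\chi(x_i)-g_j(2^jx_i)\big).$$
Properties 1 and 2 follow from the partition of unity and the support of $\varphi$. Property 3 follows from (4).

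By property 3, $\Psi=CL\sqrt{Kn+1}$ bounds $\|\psi_Z\|_\Sigma$ for all $|Z|\le Kn$. Put
$$\Gamma=\Psi\sqrt{2n(K\log(m+1)+1)},\qquad\tau=\frac1{8\Gamma}.$$
Then $1/\tau\le CKnL^{3/2}$.

**Step 2: raising and freezing.** In this proof, write $V(\theta)=\max_{S\in\mathcal J}\tilde r(S,\theta)$, and fix an order on $\mathcal J$. Given $\theta\in\mathbb H$, let $v=V(\theta)$ and let $S_0$ be the first maximizer. Start from $\theta_1=\theta$ and $Z_1=\tilde S_0$. At step $l=1,\dots,n$, define
$$u_l=\sup\{u\ge0:V(\theta_l+u\psi_{Z_l})\le v\}.$$
Stop if $u_l=\infty$. Otherwise set $\theta_{l+1}=\theta_l+u_l\psi_{Z_l}$, so that $V(\theta_{l+1})=v$ by continuity. Let $S_l$ be the first super arm in $\mathcal J$ with
$$\tilde r(S_l,\theta_{l+1}+u\psi_{Z_l})>v\qquad\text{for all }u>0 .$$
It exists because $\mathcal J$ is finite and $\tilde r$ is monotone. Set $Z_{l+1}=Z_l\cup\tilde S_l$. Thus $|Z_l|\le Kl$, and all these quantities are Borel functions of $\theta$.

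If $u_l\ge\tau$ for some $l\le n$, take the first such $l$ and set $W=\tau\psi_{Z_l}$. The arms of $Z_l$ are the anchors. Since $\theta\le\theta_l$,
$$v\le V(\theta+W)\le V(\theta_l+\tau\psi_{Z_l})\le v .$$
Let $\mathcal B$ be the set of the remaining $\theta$, for which $u_1,\dots,u_n<\tau$. Set $W=0$ there.

**Step 3: an injection.** For $\theta\in\mathcal B$ and $\xi\in\{0,1\}^n$, define
$$F_\xi(\theta)=\theta-\tau\sum_{l=1}^n\xi_l\psi_{Z_l}.$$
Run the process from $\theta'=F_\xi(\theta)$, and mark its quantities with primes. We claim that
$$Z_l'=Z_l\quad\text{and}\quad u_l'=u_l+\tau\xi_l\qquad(1\le l\le n). \tag{15}$$

We have $\theta'\le\theta$, with equality on $\tilde S_0$. Hence $v'=v$ and $S_0'=S_0$. Suppose inductively that $Z'_l=Z_l$ and $\theta_l'=\theta_l-\tau\sum_{s=l}^n\xi_s\psi_{Z_s}$. The vector $w=\tau\sum_{s=l+1}^n\xi_s\psi_{Z_s}$ is nonnegative and vanishes on $\tilde S_l$. For all $u\ge0$,
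$$\theta_l'+(u_l+\tau\xi_l+u)\psi_{Z_l}=\theta_{l+1}+u\psi_{Z_l}-w .$$
At $u=0$, the value of $V$ at this point is at most $v$. For $u>0$, the reward of $S_l$ there exceeds $v$. So $u_l'=u_l+\tau\xi_l$ and $\theta_{l+1}'=\theta_{l+1}-w$.

Any super arm before $S_l$ has reward at most $v$ at $\theta_{l+1}+u\psi_{Z_l}$ for some $u>0$. Subtracting $w$ preserves this. Hence $S_l'=S_l$, which completes the induction.

By (15), $\theta'$ determines each $Z_l$ and each $\xi_l=\lfloor u_l'/\tau\rfloor$, and therefore determines $\theta$. So $(\theta,\xi)\mapsto F_\xi(\theta)$ is injective on $\mathcal B\times\{0,1\}^n$. Moreover, the value of $(Z_1,\dots,Z_n)$ splits $\mathcal B$ into finitely many Borel pieces, and $F_\xi$ is a translation on each piece. Thus $F_\xi$ preserves Lebesgue measure on $\mathbb H$.

**Step 4: change of measure.** Let $\mathcal E$ be the set of $\theta$ such that $\langle\theta,\psi_Z\rangle_\Sigma\ge-\Gamma$ for all $|Z|\le Kn$. Each $\langle\mu,\psi_Z\rangle_\Sigma$ is a centered Gaussian with variance at most $\Psi^2$. Hence
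$$\mathbb P(\mu\notin\mathcal E)\le(m+1)^{Kn}e^{-\Gamma^2/(2\Psi^2)}=e^{-n}.$$
For $\theta\in\mathcal B\cap\mathcal E$, put $w=\theta-F_\xi(\theta)$. The Gaussian density at $F_\xi(\theta)$, divided by that at $\theta$, equals
$$\exp\big(\langle\theta,w\rangle_\Sigma-\tfrac12\|w\|_\Sigma^2\big)\ge\exp\big(-n\tau\Gamma-\tfrac12n^2\tau^2\Psi^2\big)\ge e^{-n/8-n/256}\ge e^{-n/7}.$$
The $2^n$ images of $\mathcal B\cap\mathcal E$ are disjoint, so $2^ne^{-n/7}\,\mathbb P(\mu\in\mathcal B\cap\mathcal E)\le1$. Since $\log2-1/7>1/2$,
$$\mathbb P(\mu\in\mathcal B)\le e^{-n/2}+e^{-n}\le2e^{-n/2}.$$

**Step 5: counting critical cells.** Outside $\mathcal B$, we have $W=\tau\psi_Z$ with $|Z|\le Kn$. Let $j_1\ge0$ be the least integer with $\tau2^{j_1\nu}\ge4\sqrt\beta\,a2^\nu$. Then $2^{j_1\nu}\le CKnL^2$.

A level $j<j_1$ has at most $2^{j_1d}$ cells in all. At a level $j\ge j_1$, property 2 gives $W_i\ge4\sqrt\beta\,\varepsilon_{j-1}$ for every arm at distance at least $2^{1+j_1-j}$ from all anchors. So at most $Kn(2^{j_1+2}+2)^d$ cells of that level are critical. Summing over the $J=O(L)$ levels gives the bound $N_n$. ∎

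### C Proof of Lemma 3

Let $X_t=|A_t\cap S'(t)|/\kappa\in[0,1]$. Given $\mu$ and the past, its mean is $\bar X_t=\kappa^{-1}\sum_{i\in A_t}p_i^{S(t)}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(\bar X_s/2-X_s)\big)$ is a supermartingale that starts at one. Markov's inequality at time $T$ gives the claim. ∎

### D Proof of Lemma 4

Let $\bar R(y)$ be the expected reward of $S$ given the outcome vector $y$. Then $r(S,\theta)=\mathbb E\bar R(\theta+\sigma G)$ for a standard Gaussian vector $G$, and $\operatorname{Var}\bar R(\theta+\sigma G)\le\sigma_R^2$. Square integrability allows us to differentiate the Gaussian density under the integral any number of times.

By Assumption 3, it suffices to consider $w\neq0$ supported on $\tilde S$. With $\mathrm{He}_l$ the $l$th Hermite polynomial,
$$\frac{d^l}{du^l}r(S,\theta+uw)\Big|_{u=0}=\Big(\frac{\|w\|_2}\sigma\Big)^l\,\mathbb E\Big[\bar R(\theta+\sigma G)\,\mathrm{He}_l\Big(\frac{G\cdot w}{\|w\|_2}\Big)\Big].$$
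For $l\ge1$, the Hermite factor has mean zero and variance $l!$. By Cauchy–Schwarz, the derivative is at most $\sigma_R\sqrt{l!}\,(\sqrt K\|w\|_\infty/\sigma)^l$ in absolute value. Taking $l\in\{2,q\}$ proves the lemma. ∎
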